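\documentclass[10pt,english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\VS}{\textsc{Vector Sum}}
\newcommand{\AB}{\textsc{Abacus}}
\newcommand{\ins}[1]{\langle #1\rangle}

\title{Active-Time Scheduling is Hard for Jobs that Differ Only in Release Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In active-time scheduling, preemptive jobs with integer release times, deadlines and processing times are assigned to time slots of capacity $m$, and a slot is \emph{active} if some job uses it.
We prove that deciding whether all jobs fit into $K$ active slots is strongly NP-hard even if all jobs have the same processing time and the same window length.
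These two numbers and $m$ are part of the input.
For such jobs, the problem is W[1]-hard in $m$ and also in $K$, and under the Exponential Time Hypothesis (ETH) it has no $f(m)\cdot N^{o(m)}$-time algorithm, where $N$ is the unary input size.
We prove the same lower bounds in $m$ for laminar intervals with arbitrary processing times.
Under ETH, the exponents of the recent dynamic programs of Albers and van der Heijden for proper and laminar intervals are therefore optimal up to a constant factor.
We also give a lower bound in $K$ for weighted throughput on laminar intervals and an FPT algorithm for proper intervals.
Together with their laminar algorithm, this answers their question on the complexity of weighted throughput for the parameters $m$ and $K$: on both interval families it is W[1]-hard in either parameter alone and FPT in the two together.
\end{abstract}

\section{Introduction}
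A server that can run many jobs at once uses much of its power simply by being switched on.
To save energy, one should therefore concentrate the work in few time slots.
The active-time model of Chang et al.~\cite{CGK14} isolates this objective.
The problem is NP-hard in general, so it is natural to ask how regular the jobs have to be before optimal schedules can be found efficiently.
An extreme case is a service in which every request needs the same amount of work and is promised the same response time.
We show that this case is already hard.

The model is as follows.
Each of $n$ jobs $j$ has an integer processing time $p_j\ge 1$, a nonnegative integer weight $w_j$, and a window $W_j=\{r_j,\dots,d_j\}$ of consecutive time slots.
To complete $j$, a schedule must assign it to $p_j$ distinct slots of $W_j$.
A slot holds at most $m$ jobs, and it is \emph{active} if it holds at least one.
Given a budget $K$, \emph{active-time minimization} (in its decision form) asks whether all jobs can be completed with at most $K$ active slots.
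\emph{Weighted throughput} asks for the largest total weight that can be completed with at most $K$ active slots.
Every lower bound for the first problem carries over to the second, even with unit weights.
The windows are \emph{proper} if none strictly contains another, and \emph{laminar} if any two are disjoint or nested.
We call the jobs \emph{identical} if they share one processing time and one window length, so that only their release times differ.
Identical jobs have proper windows.
We write $N$ for the size of an instance in which all numbers are written in unary.
All our lower bounds hold for this encoding, so they also exclude pseudo-polynomial algorithms.

Chang et al.~\cite{CGK14} solved active-time minimization for unit processing times and for $m=2$.
They also showed that it becomes a linear program when preemption is allowed at arbitrary real times.
For $m=\infty$, a greedy algorithm is optimal~\cite{CKM17}.
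For the general problem, several $2$-approximations are known~\cite{CKM17,KK18,CW21}.
Saha and Purohit~\cite{SP21} proved NP-hardness.
Cao et al.~\cite{Cao22} extended the hardness to laminar windows and gave a $9/5$-approximation for them.
Both reductions place jobs with short windows inside the windows of long jobs, and both use a capacity that grows with the instance.
They say nothing about proper windows or about the parameter $m$.

Albers and van der Heijden~\cite{AH26} recently studied weighted throughput with arbitrary processing times.
For proper windows, they gave an exact $(nK)^{O(m)}$-time algorithm.
For laminar windows, they gave a dynamic program over $\binom{K+m+1}{m+1}$ capacity profiles.
It is FPT in $K$ and $m$ together, and its running time is also bounded by $N^{O(m)}$.
They asked whether these two interval families allow polynomial-time algorithms, or FPT algorithms with fewer parameters.
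This question is our starting point.

\subsection{Related work}
Three neighboring lines of work are relevant to our results.

\subsubsection{Equal processing times}
Suppose that jobs of equal length must run without preemption in synchronized batches.
Then the number of batches can be minimized in polynomial time for arbitrary windows, see Koehler and Khuller~\cite{KK13}.
In the other direction, Heeger and Molter~\cite{HM25} showed that non-preemptive throughput maximization with equal processing times is NP-hard, and W[2]-hard in the number of machines.
In their problem the algorithm selects jobs, and the windows are unrestricted.
In our main result all jobs must be completed, and only the active slots are selected.

\subsubsection{Interval multicover}
In partial interval multicover, one selects intervals so that many points are covered as often as they demand.
Zhou et al.~\cite{Zhou26} and Alimi et al.~\cite{AMPR26} proved that this is NP-hard, the former even for unit intervals.
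After exchanging points and intervals, the unit case is essentially throughput on proper windows with $m=\infty$.
Like us, Zhou et al.\ arrange the positions in rows and let windows wrap from one row to the next.
Their hardness comes from the choice of demands to give up.
It does not apply to minimization, which is easy for $m=\infty$.

\subsubsection{Multidimensional subset sum}
Subset sum for vectors with unary entries is W[1]-hard in the dimension~\cite{GKO21}, and all our reductions start from a version of it.
For laminar windows we use an idea of Cao et al.~\cite{Cao22}, who let long jobs test prefix sums of the vectors selected by optional slots.

\subsection{Our contributions}
We classify both problems on both interval families with respect to $m$ and $K$.
Entries without a citation are proved in this paper.
\begin{center}
\begin{tabular}{llllll}
\hline
Interval family & Problem & No parameter & $m$ & $K$ & $K,m$ \\
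\hline
Proper & minimization & NP-hard & W[1]-hard & W[1]-hard & FPT \\
 & throughput & NP-hard & W[1]-hard & W[1]-hard & FPT \\
Laminar & minimization & NP-hard \cite{Cao22} & W[1]-hard & FPT & FPT \cite{AH26} \\
 & throughput & NP-hard \cite{Cao22} & W[1]-hard & W[1]-hard & FPT \cite{AH26} \\
\hline
\end{tabular}
\end{center}

Our main result is that all hardness entries for proper windows hold for identical jobs (Theorems~\ref{thm:identical-m} and~\ref{thm:identical-K}).
In all four entries of column $m$, we also rule out $f(m)\cdot N^{o(m)}$ time under ETH.
This matches the $N^{O(m)}$ upper bounds of~\cite{AH26}.

With identical jobs we have no short windows to force a slot open or to reduce its capacity.
Instead, two chains of jobs that are offset by one slot force a periodic sequence of slots to be active.
We overload these slots.
A job can avoid an overloaded slot only if the pattern of active slots shifts to the left between one period and the next.
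The pattern can never shift back, so it acts as a memory, and we show that this memory can carry out a hard computation.

Section~\ref{sec:vectors} introduces the problem we reduce from.
Section~\ref{sec:abacus} describes the shifting pattern as a problem about beads on a wire.
Sections~\ref{sec:identical-m} and~\ref{sec:identical-K} use it to prove the lower bounds for identical jobs.
Sections~\ref{sec:laminar-m} and~\ref{sec:laminar-K} treat laminar intervals, and Section~\ref{sec:fpt} gives the FPT algorithm for proper intervals.

\section{Sums of vectors}\label{sec:vectors}
We write $\|v\|$ for the sum of the coordinates of a vector $v$, and we compare vectors coordinatewise.

\begin{definition}[\VS]
An instance consists of vectors $v_1,\dots,v_\nu,b\in\mathbb{Z}_{\ge0}^k$ and integers $\Lambda\ge1$ and $1\le q\le\nu$ such that $\|v_t\|=\Lambda$ for all $t$ and $\|b\|=q\Lambda$.
A solution is a set $T\subseteq\{1,\dots,\nu\}$ with $\sum_{t\in T}v_t=b$.
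\end{definition}

Every solution has exactly $q$ elements.
Moreover, if at most $q$ of the vectors, with repetitions allowed, have a sum of at least $b$, then this sum equals $b$.
We call this the \emph{balance property}.
An instance is \emph{repetition-free} if no way of writing $b$ as a sum of vectors $v_t$ uses an index twice.
The next lemma follows by standard arguments, which we include because we need this exact form.

\begin{lemma}\label{lem:vs}
With unary encoding, \VS{} is NP-hard and W[1]-hard in $k+q$, even on repetition-free instances.
Unless ETH fails, \VS{} has no $f(k)\cdot N^{o(k)}$-time algorithm.
\end{lemma}
\begin{proof}
The question whether exactly $q$ of some given nonnegative vectors sum to a given target can be brought into the required form with two more coordinates.
First append $1$ to every vector and $q$ to the target.
Let $\Lambda$ be the largest coordinate sum among the resulting vectors and target.
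Then append $\Lambda-\|v\|$ to every vector $v$ and $q\Lambda-\|b\|$ to the target $b$.

For the first claim we reduce from \textsc{Multicolored Clique}, which is NP-hard and W[1]-hard in the number $h$ of colors~\cite{FHRV09}.
Number the vertices $1,\dots,z$, and assume that every two colors are joined by an edge.
Each color and each unordered pair of colors gets a coordinate with target $1$.
Each ordered pair of distinct colors gets a coordinate with target $z$.
A vertex $x$ of color $c$ gives a vector with $1$ in coordinate $c$ and $x$ in every coordinate $(c,c')$.
An edge $xx'$ with colors $c\ne c'$ gives a vector with $1$ in coordinate $\{c,c'\}$, with $z-x$ in $(c,c')$, and with $z-x'$ in $(c',c)$.
All other entries are $0$, and $q=h+\binom h2$.
The target is met exactly by the vertices and edges of a multicolored clique.
Every vector has a $1$ in a coordinate with target $1$, so the instance is repetition-free.

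For the second claim, take a 3-CNF formula with $\ell$ variables and clauses in total, and create one position for each of them.
Each literal gives a $0/1$ vector that marks its variable and the clauses containing it.
Each clause gives two more vectors that mark only this clause.
The target is $1$ at variables and $3$ at clauses.
Some subset of these $2\ell$ vectors meets the target if and only if the formula is satisfiable.
At every position, all vectors together sum to at most $5$.
We may thus split the positions into $k$ groups of size at most $\lceil\ell/k\rceil$ and read each group as one number in base $6$, since no carries occur.
Add $2\ell$ zero vectors and let $q=2\ell$.
For fixed $k$, this yields an instance of dimension $k+2$ and size $2^{O(\ell/k)}\ell^{O(1)}$.
An $f(k)\cdot N^{o(k)}$-time algorithm would then decide the formula in time $O(2^{\varepsilon\ell})$ for every $\varepsilon>0$.
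By the sparsification lemma~\cite{IPZ01}, this contradicts ETH.
\end{proof}

\section{Identical jobs and beads on a wire}\label{sec:abacus}
Consider $\kappa$ beads on a wire with positions $0,\dots,P$.
Beads may share a position, but they cannot pass each other and they only move forward.
In each round, a sufficiently heavy set of beads has to move.

\begin{definition}[\AB]
An instance consists of positive integers $\kappa,P,R$ and, for each round $\rho=1,\dots,R$, nonnegative integer \emph{masses} $\mu_\rho(1),\dots,\mu_\rho(\kappa)$ and a nonnegative integer \emph{demand} $e_\rho$.
A solution consists of integer positions
\[
0\le\xi_\rho(1)\le\dots\le\xi_\rho(\kappa)\le P\qquad(\rho=0,\dots,R)
\]
such that in every round $\rho\ge 1$ we have $\xi_{\rho-1}(i)\le\xi_\rho(i)$ for all $i$, and
\[
\sum_{i\,:\,\xi_{\rho-1}(i)<\xi_\rho(i)}\mu_\rho(i)\ \ge\ e_\rho .
\]
Bead $i$ \emph{moves} in round $\rho$ if $\xi_{\rho-1}(i)<\xi_\rho(i)$.
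\end{definition}

In the schedule, a bead is a fixed offset within a period of time.
Its position is the number of active slots of the period that lie before this offset.

\begin{lemma}\label{lem:abacus}
Consider an \AB{} instance, written in unary, in which the total mass and the demand of each round are at most $M$.
In polynomial time, one can construct an equivalent instance of active-time minimization, written in unary, with identical jobs, capacity $m=3(\kappa+1)(M+1)$, and budget $K<2R(P+1)$.
\end{lemma}
\begin{proof}
Call the given rounds \emph{loaded}.
Between every two consecutive ones, insert an \emph{idle} round with zero masses and zero demand.
This does not change the answer, since the moves of an idle round can be postponed to the next round.
Number the rounds $1,\dots,R'$, where $R'=2R-1$.
Let
\[
\gamma=\kappa+1,\qquad h=\gamma(M+1),\qquad m=3h,\qquad p=P+1,\qquad L=\gamma P+1,\qquad K=(R'+1)p-1 .
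\]
For $1\le\rho\le R'$, we call slot $\rho L$ \emph{pivot} $\rho$.
For $0\le\rho\le R'$, the slots $\rho L+1,\dots,\rho L+L-1$ form \emph{period} $\rho$.
Each period is divided into \emph{segments} $0,\dots,\kappa$ of $P$ consecutive slots.

All jobs have processing time $p$.
For each round $\rho$ and each $i\in\{0,\dots,\kappa+1\}$, we create $c_{\rho,i}$ jobs with the window
\[
W_{\rho,i}=\{(\rho-1)L+iP+1,\dots,\rho L+iP\}.
\]
This window has length $L$.
It consists of the segments $s\ge i$ of period $\rho-1$, pivot $\rho$, and the segments $s<i$ of period $\rho$.
In an idle round, all $c_{\rho,i}$ equal $1$.
In a loaded round, let
\[
c_{\rho,0}=h,\qquad c_{\rho,i}=1+\gamma\mu_\rho(i)\quad(1\le i\le\kappa),\qquad c_{\rho,\kappa+1}=2h+\gamma e_\rho-\sum_{i=1}^{\kappa}c_{\rho,i}.
\]
Since $\sum_{i=1}^\kappa c_{\rho,i}\le\kappa+\gamma M<h$, we have $c_{\rho,\kappa+1}\ge h$.
A loaded round has exactly $m+\gamma e_\rho$ jobs.

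We first observe that capacity matters only at the pivots of loaded rounds.
Pivot $\rho$ lies in the windows of round $\rho$ and in no others, and an idle round has $\kappa+2\le m$ jobs.
A slot of period $\rho$ lies only in windows of rounds $\rho$ and $\rho+1$, and it lies in neither $W_{\rho,0}$ nor $W_{\rho+1,\kappa+1}$.
At most one of these two rounds is idle and at most one is loaded.
The idle one contributes at most $\gamma$ jobs, and the loaded one at most $m+\gamma M-h=m-\gamma$.
So at most $m$ jobs can use the slot.

Suppose that $\xi$ solves the \AB{} instance, and put $\xi_\rho(0)=0$ and $\xi_\rho(\kappa+1)=P$.
Open all pivots, and open $\xi_\rho(s+1)-\xi_\rho(s)$ slots in segment $s$ of period $\rho$.
These are $R'+(R'+1)P=K$ slots.
The number of open slots in $W_{\rho,i}$ is
\begin{equation}\label{eq:count}
\bigl(P-\xi_{\rho-1}(i)\bigr)+1+\xi_\rho(i)=p+\xi_\rho(i)-\xi_{\rho-1}(i).
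\end{equation}
If $i$ is a bead that moves in round $\rho$, run the jobs with window $W_{\rho,i}$ in $p$ open slots other than the pivot.
Run every other job in the $p$ open slots of its window.
In a loaded round, at least $\gamma e_\rho$ jobs avoid the pivot, so at most $m$ use it.
Hence the schedule is feasible.

Conversely, consider a schedule that completes all jobs with at most $K$ active slots.
Let $x(\tau)$ be the number of active slots up to and including $\tau$, and let $1\le\rho\le R'$.
The windows $W_{1,0},\dots,W_{\rho,0}$ are disjoint and end by slot $\rho L$.
The windows $W_{\rho,\kappa+1},\dots,W_{R',\kappa+1}$ are disjoint and start at slot $\rho L$ or later.
Therefore
\[
x(\rho L)\ge\rho p\qquad\text{and}\qquad x(\rho L-1)\le K-(R'-\rho+1)p=\rho p-1 .
\]
Since $x(\rho L)\le x(\rho L-1)+1$, both bounds are tight.
So every pivot is active, and each of the periods $0,\dots,R'-1$ has exactly $P$ active slots.
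Period $R'$ has at most $K-R'p=P$ active slots, and it has at least $P$ because of $W_{R',\kappa+1}$.

For $0\le i\le\kappa+1$, let $\xi_\rho(i)$ be the number of active slots in the segments $s<i$ of period $\rho$.
This is nondecreasing in $i$, from $0$ to $P$.
The number of active slots in $W_{\rho,i}$ is again given by~\eqref{eq:count}, and it is at least $p$.
Hence $\xi_{\rho-1}(i)\le\xi_\rho(i)$.
If equality holds, as it does for $i=0$ and $i=\kappa+1$, then the jobs with window $W_{\rho,i}$ need all its active slots, including the pivot.
Now let $\rho$ be loaded, and let $\mu$ be the total mass of the beads that move in it.
At most $\kappa+\gamma\mu$ jobs of the round can avoid the pivot, and at least $\gamma e_\rho$ must do so.
Since $\kappa<\gamma$, this gives $\mu\ge e_\rho$.
\end{proof}

\section{Identical jobs with parameterized \texorpdfstring{$m$}{m}}\label{sec:identical-m}
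We now solve \VS{} on an abacus with $k+5$ beads and constant masses.
Four beads store one bit, which says whether the current vector is selected.
They use this bit repeatedly to add the vector to $k$ counters, one unit at a time.
In their order on the wire, the beads are
\[
f,\ y,\ z,\ f',\ u_1,\ \dots,\ u_k,\ g .
\]
Bead $y$ has \emph{size} $2$ and all other beads have size $1$, so the total size is $k+6$.
An \emph{instruction} $(G,e)$ is a round with demand $e$ in which each bead of $G$ has mass equal to its size, and all other beads have mass $0$.

\begin{lemma}\label{lem:tight}
Suppose that all rounds are instructions and that their demands sum to $(k+6)P$.
In every solution, all beads start at $0$ and end at $P$.
During an instruction $(G,e)$, a subset of $G$ of total size exactly $e$ advances by one position, and no other bead moves.
\end{lemma}
\begin{proof}
Let the potential $\Phi$ be the sum over all beads of size times position.
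Then $0\le\Phi\le(k+6)P$, and an instruction $(G,e)$ increases $\Phi$ by at least $e$.
So $\Phi$ starts at $0$, ends at $(k+6)P$, and increases by exactly $e$ in every instruction.
The claims follow.
\end{proof}

Our instance will satisfy the hypothesis of Lemma~\ref{lem:tight}, so we only consider moves of this form.
We use three kinds of instructions.
\begin{itemize}
\item $\ins{x}$ has $G=\{x\}$ and $e$ equal to the size of $x$. It advances $x$.
\item $\ins{z\mid g}$ has $G=\{z,g\}$ and $e=1$. It advances either $z$ or $g$.
\item $\ins{z,x\mid y}$, for $x\in\{u_1,\dots,u_k,g\}$, has $G=\{z,x,y\}$ and $e=2$. It advances either both $z$ and $x$, or $y$ alone.
\end{itemize}
We combine them into two kinds of routines, each of total demand $6$:
\[
\mathrm{Add}(i)=\ins{z,u_i\mid y}\,\ins{f'}\,\ins{z,g\mid y}\,\ins{f},
\qquad
\mathrm{Choose}=\ins{z\mid g}\,\ins{y}\,\ins{f}\,\ins{f'}\,\ins{z\mid g}.
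\]
For $\sigma\in\{0,1\}$, we say that the abacus is in \emph{state} $(s,\sigma)$ if $(f,y,z,f')$ are at positions $(s,s,s+\sigma,s+1)$.

\begin{lemma}\label{lem:routines}
From state $(s,\sigma)$, the executions that keep $f,y,z,f'$ in order are exactly the following.
\begin{enumerate}
\item $\mathrm{Add}(i)$ has one execution. It ends in state $(s+1,\sigma)$. It advances $u_i$ once if $\sigma=0$, and $g$ once if $\sigma=1$, and it moves no other bead among $u_1,\dots,u_k,g$.
\item $\mathrm{Choose}$ has two executions, which end in states $(s+1,0)$ and $(s+1,1)$. They move no $u_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider $\mathrm{Add}(i)$ with $\sigma=0$.
In the first instruction $y$ is blocked by $z$, so $z$ and $u_i$ advance.
In the third instruction $y$ must advance, because otherwise $f$ would pass it in the fourth.
The final positions are $(s+1,s+1,s+1,s+2)$.
Now let $\sigma=1$.
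In the first instruction $z$ is blocked by $f'$, so $y$ advances to $s+1$.
In the third instruction $y$ is blocked by $z$, so $z$ and $g$ advance.
The final positions are $(s+1,s+1,s+2,s+2)$.

In $\mathrm{Choose}$, bead $z$ must be at $s+1$ after the first instruction, since $f'$ is at $s+1$ and $y$ moves there next.
So $z$ advances if $\sigma=0$, and $g$ advances if $\sigma=1$.
After four instructions the positions are $(s+1,s+1,s+1,s+2)$, and both options of the last instruction are possible.
All executions described here keep the four beads in order.
\end{proof}

\begin{theorem}\label{thm:identical-m}
Active-time minimization with identical jobs is strongly NP-hard, and W[1]-hard parameterized by $m$.
Unless ETH fails, it cannot be solved in $f(m)\cdot N^{o(m)}$ time for any function $f$.
\end{theorem}
\begin{proof}
Take an instance of \VS.
For $t=1,\dots,\nu$ in turn, the \emph{main program} contains $\mathrm{Choose}$, followed by $v_t(i)$ copies of $\mathrm{Add}(i)$ for each $i$.
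It ends with one more $\mathrm{Choose}$.
So it has $S=\nu\Lambda+\nu+1$ routines and total demand $6S$.
Let $Z=S+1$ and $P=(k+2)Z$, and define two configurations.
\begin{center}
\begin{tabular}{llll}
\hline
 & $f,y,z,f'$ & $u_i$ & $g$\\
\hline
start & state $(0,0)$ & $iZ$ & $(k+1)Z$\\
end & state $(S,0)$ & $iZ+b(i)$ & $(k+1)Z+S-q\Lambda$\\
\hline
\end{tabular}
\end{center}
Since $b(i)\le q\Lambda\le S$, both respect the order of the beads and lie within $0,\dots,P$.
Their potentials differ by $5S+q\Lambda+(S-q\Lambda)=6S$.

Before the main program we put a prologue.
It handles the beads $x$ from last to first and repeats $\ins{x}$ exactly $\mathrm{start}(x)$ times.
After the main program we put an epilogue, which does the same with $P-\mathrm{end}(x)$ repetitions.
The total demand is
\[
\Phi(\mathrm{start})+6S+\bigl((k+6)P-\Phi(\mathrm{end})\bigr)=(k+6)P,
\]
so Lemma~\ref{lem:tight} applies.

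Suppose that the \AB{} instance has a solution.
All beads start at $0$ and end at $P$, and the prologue and epilogue leave no choice.
So the main program leads from the start configuration to the end configuration.
Let $T$ be the set of indices $t\le\nu$ for which $\sigma=0$ after the $t$-th $\mathrm{Choose}$.
By Lemma~\ref{lem:routines}, the main program advances $u_i$ by $\sum_{t\in T}v_t(i)$.
This must equal $b(i)$, so $T$ is a solution.

Conversely, let $T$ be a solution.
In the $t$-th $\mathrm{Choose}$, for $t\le\nu$, select $\sigma=0$ if and only if $t\in T$.
In the last one, select $\sigma=0$.
By Lemma~\ref{lem:routines}, the first four beads stay in order, and all beads other than $g$ reach their end positions.
Bead $g$ does too, because the potential has grown by $6S$.
Throughout the main program, $f'$ is at position at most $Z$, bead $u_i$ lies between $iZ$ and $iZ+S$, and $g$ lies between $(k+1)Z$ and $P$.
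So all beads stay in order.
They also stay in order in the prologue and epilogue, where later beads move first.

The construction has polynomial size, $\kappa=k+5$, and we can take $M=4$.
Lemma~\ref{lem:abacus} gives an equivalent instance with identical jobs and $m=15(k+6)$.
Since $m$ is linear in $k$, all three claims follow from Lemma~\ref{lem:vs}.
\end{proof}

\section{Identical jobs with parameterized \texorpdfstring{$K$}{K}}\label{sec:identical-K}
For a small budget, Lemma~\ref{lem:abacus} needs few positions and few rounds, but it allows many beads.
We use groups of beads that each occupy two adjacent positions.
The place at which a group is split between these positions selects a vector.

\begin{theorem}\label{thm:identical-K}
Active-time minimization with identical jobs is W[1]-hard parameterized by $K$, even with unary encoding.
\end{theorem}
\begin{proof}
Take a repetition-free instance of \VS{} and let $P=q+1$.
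We create \emph{groups} $a=1,\dots,q+1$, each with a list of $\nu_a$ vectors.
Groups $1,\dots,q$ have the list $v_1,\dots,v_\nu$.
Group $q+1$ has a list of $q\nu$ zero vectors.
Group $a$ has a bead $(t,c)$ for each $1\le t\le\nu_a$ and $0\le c\le k+1$.
These beads lie on the wire in \emph{decreasing} lexicographic order.
The groups lie in increasing order, and one more bead, \emph{fence} $a$, separates groups $a$ and $a+1$.

There are $q$ opening rounds, then main rounds $0,\dots,k+1$, and then $q$ closing rounds.
All masses not listed below are $0$.
\begin{itemize}
\item In opening round $\rho$, the fences $a\ge\rho$ have mass $1$. In closing round $\rho$, the fences $a\le q+1-\rho$ have mass $1$. In both cases the demand equals the total mass.
\item In main round $0$, all beads $(t,0)$ have mass $1$, and the demand is $q\nu+1$.
\item In main round $c\in\{1,\dots,k\}$, the mass of bead $(t,c)$ of a group is coordinate $c$ of the $t$-th vector in its list. The demand is $b(c)$.
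\item In main round $k+1$, all beads $(t,k+1)$ have mass $1$, and the demand is $\sum_a(\nu_a+1)-(q\nu+1)$.
\end{itemize}

Let $\{t_1,\dots,t_q\}$ be a solution of \VS, and let $t_{q+1}=q\nu+1-\sum_{a\le q}t_a$, which lies in $\{1,\dots,q\nu\}$.
Begin the main rounds with fence $a$ at position $a$ and group $a$ at position $a-1$.
In group $a$, advance all beads up to $(t_a,0)$ in lexicographic order in main round $0$.
Advance $(t_a,c)$ in main round $c\in\{1,\dots,k\}$, and all remaining beads in main round $k+1$.
Each of these beads advances by one, and every demand is met exactly.
A bead that begins the main rounds at $x$ starts at $0$ and is placed at $\min\{\rho,x\}$ after opening round $\rho$.
A bead that ends them at $x'$ is placed at $\min\{P,x'+\rho\}$ after closing round $\rho$.
This keeps the order and moves the required fences.

Conversely, consider a solution of the \AB{} instance.
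Fence $a$ must move in $a$ opening rounds and in $P-a$ closing rounds, so it stays at position $a$ during the main rounds.
During these rounds, the beads of group $a$ are therefore at $a-1$ or $a$.
If one of them is at $a$, then so are all lexicographically smaller ones.

In group $a$, let $\alpha_a$ be the number of beads $(t,0)$ that move in main round $0$.
Let $\beta_a$ be the number of beads $(t,k+1)$ that move in main round $k+1$.
If one of these numbers is $0$, then $\alpha_a+\beta_a\le\nu_a$.
Otherwise, let $t_a$ be the largest index $t$ counted by $\alpha_a$, and $t'_a$ the smallest counted by $\beta_a$.
We have $t_a\le t'_a$, since otherwise $(t'_a,k+1)$ would already be at $a$ after main round $0$.
Hence
\[
\alpha_a+\beta_a\le t_a+(\nu_a-t'_a+1)\le\nu_a+1 .
\]
The demands of the two rounds sum to $\sum_a(\nu_a+1)$, so in every group $t_a$ and $t'_a$ exist and are equal.
After main round $0$, the beads $(t,c)$ with $t<t_a$ are already at $a$.
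Before main round $k+1$, those with $t>t_a$ are still at $a-1$.
So only beads $(t_a,c)$ can move in main rounds $1,\dots,k$, and the demands of these rounds give $\sum_{a\le q}v_{t_a}\ge b$.
By the balance property, equality holds.
The instance is repetition-free, so $t_1,\dots,t_q$ are distinct and form a solution.

The construction has polynomial size and $R=2q+k+2$ rounds.
Lemma~\ref{lem:abacus} gives $K=O(q(q+k))$, and the theorem follows from Lemma~\ref{lem:vs}.
\end{proof}

\section{Laminar intervals with parameterized \texorpdfstring{$m$}{m}}\label{sec:laminar-m}
As in~\cite{Cao22}, long jobs will test prefix sums, so we first rewrite \VS.
Let $B=\Lambda+1$ and $v_t(0)=b(0)=0$.
For $1\le i\le k$, define the positive integers
\[
\hat v_t(i)=v_t(i)-v_t(i-1)+B,\qquad \hat b(i)=b(i)-b(i-1)+qB .
\]

\begin{lemma}\label{lem:prefix}
Every solution $T$ satisfies $\sum_{t\in T}\hat v_t=\hat b$.
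Conversely, a set $T$ with $|T|\le q$ is a solution if
\begin{equation}\label{eq:prefix}
\sum_{t\in T}\sum_{i\le x}\hat v_t(i)\ \ge\ \sum_{i\le x}\hat b(i)\qquad\text{for }x=1,\dots,k .
\end{equation}
\end{lemma}
\begin{proof}
The first claim holds because a solution has $q$ elements.
Inequality~\eqref{eq:prefix} reads $\sum_{t\in T}v_t(x)+|T|xB\ge b(x)+qxB$.
For $|T|\le q$ it implies $\sum_{t\in T}v_t\ge b$, and the balance property applies.
\end{proof}

When $m$ is small, a single slot cannot carry a vector with large entries.
We therefore spread each vector over many small blocks.
A nested sequence of jobs of length $2$ then charges one unit of processing for using any of these blocks, no matter how many are used.

Let $m=k+5$.
A \emph{block of type} $i\in\{1,\dots,k\}$ consists of five consecutive slots, which we number $1,\dots,5$, and the following \emph{local} jobs.
\begin{itemize}
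\item One job of length $4$ has the whole block as its window.
\item There are $3$ unit jobs with window $\{2\}$, $2$ with window $\{3\}$, and $k+4-i$ with window $\{4\}$.
\item There are three \emph{flexible} unit jobs, two with window $\{1,2,3\}$ and one with window $\{4,5\}$.
\end{itemize}
\emph{Region} $t$ is a sequence of consecutive blocks, $\hat v_t(i)$ of them of type $i$ for each $i$.
For the $\ell$-th block of a region we add a \emph{link job} of length $2$, whose window consists of the first $\ell$ blocks of the region.
The regions $1,\dots,\nu$ are placed one after another.
Let $Q$ be the total number of blocks, and $Q_{>x}$ the number of blocks of type greater than $x$.
Finally, there are $k+1$ \emph{global} jobs whose window is the whole time horizon, with
\[
p_x=3Q+Q_{>x}+\hat b(x)\quad(1\le x\le k),\qquad p_{k+1}=3Q-\|\hat b\|-q .
\]
The last length is positive, since $\|\hat b\|+q\le q(k+1)B$ and $Q\ge\nu kB$.
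The windows are laminar, and the budget is $K=4Q$.

Every block needs four active slots, including slots $2$, $3$ and $4$.
So a schedule within the budget activates exactly one of the slots $1$ and $5$ in each block.
We call the block \emph{left} or \emph{right} accordingly.
The job of length $4$ runs in all four active slots.
After placing it and the jobs with one-slot windows, the remaining capacities are
\begin{equation}\label{eq:caps}
k+4\ \text{ in slot $1$ or $5$},\qquad k+1\ \text{ in slot }2,\qquad k+2\ \text{ in slot }3,\qquad i\ \text{ in slot }4 .
\end{equation}

\begin{lemma}\label{lem:charge}
Consider a schedule that completes all jobs within the budget.
The global jobs receive at most $3k+i+2$ units in a block of type $i$.
In a region that contains a right block, this bound is strict for at least one block.
\end{lemma}
\begin{proof}
The global jobs receive at most $k+1$ units in any slot.
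In a left block, one flexible job runs in slot $4$, which gives the bound $3(k+1)+(i-1)$.
In a right block, two flexible jobs run within slots $2$ and $3$.
The global jobs then receive at most $2k+1$ units in these two slots, $i$ units in slot $4$, and $k+1$ units in slot $5$.
Both totals equal $3k+i+2$.

Suppose that equality holds in all blocks of a region.
The capacities~\eqref{eq:caps} sum to $3k+i+7$.
After the flexible and global jobs, each block thus has room for exactly two units of link jobs.
By induction on $\ell$, the $\ell$-th link job runs entirely in the $\ell$-th block, because the earlier link jobs fill the earlier blocks.
In a right block, however, equality means that local and global jobs fill slots $2$, $3$ and $4$.
Only slot $5$ remains, and the link job needs two distinct slots.
So the region has no right block.
\end{proof}

\begin{theorem}\label{thm:laminar-m}
Active-time minimization on laminar intervals is W[1]-hard parameterized by $m$.
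Unless ETH fails, it cannot be solved in $f(m)\cdot N^{o(m)}$ time for any function $f$.
\end{theorem}
\begin{proof}
The construction has polynomial size and $m=k+5$.
By Lemma~\ref{lem:vs}, it suffices to show that it is equivalent to the \VS{} instance.

Consider a schedule that completes all jobs within the budget, and let $T$ be the set of regions that contain a right block.
Below, $i$ denotes the type of the block in the sum.
The total length of the global jobs is $\sum_{\text{blocks}}(3k+i+2)-q$, so Lemma~\ref{lem:charge} gives $|T|\le q$.
For $x\le k$, the first $x$ global jobs have total length
\[
\sum_{\text{blocks}}\bigl(3x+\min\{x,i-1\}\bigr)+\sum_{x'\le x}\hat b(x').
\]
They receive at most $3x+\min\{x,i-1\}$ units in a left block and at most $3x+\min\{x,i\}$ in a right block.
So there are at least $\sum_{x'\le x}\hat b(x')$ right blocks of type at most $x$.
All of them lie in regions of $T$.
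Thus~\eqref{eq:prefix} holds, and $T$ is a solution by Lemma~\ref{lem:prefix}.

Conversely, let $T$ be a solution.
Make all blocks in the regions of $T$ right, and all others left.
By Lemma~\ref{lem:prefix}, there are exactly $\hat b(i)$ right blocks of type $i$.
In a left block, run the flexible jobs in slots $1,1,4$ and the link job in slots $1$ and $3$.
This leaves capacities $k+1,k+1,k+1,i-1$ in slots $1,\dots,4$.
In a right block, run the flexible jobs in slots $2,3,5$.
This leaves capacities $k,k+1,i,k+3$ in slots $2,\dots,5$.
In a region of $T$, run the first link job in slots $3$ and $5$ of the first block.
For $\ell\ge2$, run the $\ell$-th link job in slot $5$ of blocks $\ell-1$ and $\ell$.
Slot $5$ of every right block keeps capacity at least $k+1$.

For $x\le k$, the number of active slots with remaining capacity at least $x$ is now $3Q+Q_{>x}+\hat b(x)=p_x$.
The number with remaining capacity at least $k+1$ is $3Q-\|\hat b\|-q=p_{k+1}$.
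Running each global job $x$ in the active slots with remaining capacity at least $x$ completes the schedule.
\end{proof}

\section{Laminar intervals with parameterized \texorpdfstring{$K$}{K}}\label{sec:laminar-K}
This is the only case of our table in which the two problems behave differently.

\begin{theorem}\label{thm:laminar-K}
Weighted throughput on laminar intervals is W[1]-hard parameterized by $K$, even with unary encoding.
\end{theorem}
\begin{proof}
Take an instance of \VS, with $\hat v_t$ and $\hat b$ as in Section~\ref{sec:laminar-m}.
Let
\[
c_t(i)=\hat v_t(i)+\sum_{i'<i}\hat b(i'),\qquad m=1+\max_{t,i}c_t(i),\qquad K=qk .
\]
Each index $t$ gets its own block of $k$ consecutive slots, and a \emph{key job} of length $k$ with this block as its window.
The $i$-th slot of the block is the window of $m-1-c_t(i)$ unit \emph{filler} jobs.
For each $i\le k$ there are $\hat b(i)$ \emph{global} jobs of class $i$.
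They have length $q(k-i)+1$, and their window is the whole time horizon.
The windows are laminar.
Filler and global jobs have weight $1$.
Let $H$ be one more than their total number, and choose the weight of each key job so that it weighs exactly $H$ together with the fillers of its block.
We claim that weight $qH+\|\hat b\|$ can be reached if and only if there is a solution.

Given a solution $T$, activate its $q$ blocks and run their key and filler jobs.
This leaves capacity $c_t(i)$ in the $i$-th slot of block $t$.
Call the $i$-th slots of the active blocks \emph{column} $i$.
Run every global job of class $i$ in all $q(k-i)$ slots of the columns after $i$.
The $i$-th slot of block $t$ then has capacity $\hat v_t(i)$ left.
Since $\sum_{t\in T}\hat v_t(i)=\hat b(i)$, the last units of all jobs of class $i$ fit into column $i$.

Conversely, a schedule that reaches the weight completes at least $q$ key jobs, since otherwise its weight is less than $qH$.
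So the active slots are exactly the blocks of a set $T$ with $|T|=q$.
The schedule must then complete all fillers of these blocks and all global jobs.
Fix $x\le k$.
There are only $q(k-x)$ active slots in the columns after $x$, so a job of class $i\le x$ receives at least $q(x-i)+1$ units in the columns $1,\dots,x$.
Therefore
\[
\sum_{i\le x}\bigl(q(x-i)+1\bigr)\hat b(i)\ \le\ \sum_{t\in T}\sum_{i\le x}c_t(i)\ =\ \sum_{t\in T}\sum_{i\le x}\hat v_t(i)+q\sum_{i\le x}(x-i)\hat b(i).
\]
This is~\eqref{eq:prefix}, so $T$ is a solution by Lemma~\ref{lem:prefix}.
Since $K=qk$, the theorem follows from Lemma~\ref{lem:vs}.
\end{proof}

If all jobs must be completed, a small budget implies that the laminar family has few minimal windows.
We combine this with the observation, also used in~\cite{Cao22}, that active slots can be pushed into smaller windows.

\begin{theorem}\label{thm:laminar-fpt}
Active-time minimization on laminar intervals can be solved in time $4^K$ times a polynomial in the binary input size.
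\end{theorem}
\begin{proof}
The inclusion-minimal windows are disjoint and each needs an active slot, so we reject if there are more than $K$.
Assign every distinct window to one minimal window that it contains.
This partitions the windows into at most $K$ chains under inclusion.
For a slot $\tau$ in some window, let $W(\tau)$ be the smallest window that contains it, and assign $\tau$ to the chain of $W(\tau)$.
Order the slots of each chain by increasing $|W(\tau)|$, breaking ties by time.
If $\tau'$ precedes $\tau$ in this order, then every window that contains $\tau$ also contains $\tau'$.
So if $\tau$ is active and $\tau'$ is not, we may move all jobs from $\tau$ to $\tau'$.
Hence we may assume that the active slots of each chain form a prefix of its order.
There are at most $\binom{2K}{K}\le4^K$ ways to choose the lengths of these prefixes with sum at most $K$.
Each choice is tested by the usual maximum flow from jobs to slots~\cite{CKM17}, in which the chosen slots with the same $W(\tau)$ are merged into one node.
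\end{proof}

\section{An FPT algorithm for proper intervals}\label{sec:fpt}
It remains to consider proper windows when both $K$ and $m$ are parameters.
Once we know the shape of the schedule, all remaining constraints are monotone in the choice of jobs and slots.
Such systems can be optimized by a minimum cut, as shown by Hochbaum and Naor~\cite{HN94}.

\begin{theorem}\label{thm:proper-fpt}
Weighted throughput on proper intervals can be solved in time $2^{O(K^2m)}$ times a polynomial in the binary input size.
\end{theorem}
\begin{proof}
Index the jobs so that both $r_j$ and $d_j$ are nondecreasing in $j$, and consider schedules that process only completed jobs.
If an active slot is not a release time and follows an inactive slot, its jobs can be moved one slot earlier.
So some optimal schedule only uses slots in $C=\{r_j+i:1\le j\le n,\ 0\le i<K\}$.

Such a schedule completes jobs $j_1<\dots<j_s$ with $s\le Km$ in active slots $\tau_1<\dots<\tau_\ell$ with $\ell\le K$.
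Its \emph{pattern} is the $0/1$ matrix whose entry $(a,c)$ says whether $j_a$ runs in $\tau_c$.
We try all $2^{O(K^2m)}$ matrices of such dimensions with at most $m$ ones per column.
For a fixed matrix, let $j_a$ range over the jobs whose processing time is the sum of row $a$, and let $\tau_c$ range over $C$.
We skip the matrix if a domain is empty.
Otherwise, we maximize $\sum_a w_{j_a}$ subject to
\[
j_a+1\le j_{a+1},\qquad \tau_c+1\le\tau_{c+1},\qquad r_{j_a}\le\tau_c\le d_{j_a}\ \text{ whenever entry $(a,c)$ is $1$}.
\]
Every feasible assignment gives a feasible schedule of this weight, and an optimal schedule arises from its own pattern.

Each inequality has the form $\varphi(X)\le\psi(Y)$ for two variables $X,Y$ and nondecreasing functions $\varphi,\psi$.
Introduce a Boolean variable $[X\ge x]$ for every value $x$ in the domain of $X$.
It is true for the smallest value, and it implies $[X\ge x']$ for $x'<x$.
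The inequality holds if and only if, for all $x$, the variable $[X\ge x]$ implies $[Y\ge y]$ for the least $y$ with $\psi(y)\ge\varphi(x)$.
If no such $y$ exists, $[X\ge x]$ must be false.
By telescoping, the objective is a linear function of the Boolean variables.
Maximizing a linear function subject to implications and fixed values is a maximum-weight closure problem, which is solved by one minimum cut~\cite{Pic76}.
\end{proof}

\section{Conclusion and Future Work}
Active-time minimization remains strongly NP-hard when the jobs differ only in their release times.
For proper and for laminar intervals, the known $N^{O(m)}$ running times are optimal under ETH up to the constant in the exponent.
On both families, weighted throughput is FPT in $K$ and $m$ together, and neither parameter can be dropped unless $\mathrm{FPT}=\mathrm{W}[1]$.

In our instances with identical jobs, the common processing time is not bounded by a constant.
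Our proofs therefore do not decide the complexity for a fixed processing time $p\ge2$.
They also leave open the best dependence on $K$ in the exponent, since the reduction in Theorem~\ref{thm:identical-K} increases the parameter polynomially.

\begin{thebibliography}{99}

\bibitem{AH26}
S.~Albers and G.~W. van der Heijden.
Scheduling to maximize weighted throughput with an active-time budget.
arXiv:2608.29418, 2026.

\bibitem{AMPR26}
M.~Alimi, T.~M\"omke, A.~Popa, and M.~Ruderer.
NP-hardness and a PTAS for maximum interval multicover, with applications to dense subgraphs.
arXiv:2611.04889, 2026.

\bibitem{CW21}
G.~C\u{a}linescu and K.~Wang.
A new LP rounding algorithm for the active time problem.
\emph{J. Sched.}, 24(5):543--552, 2021.

\bibitem{Cao22}
N.~Cao, J.~T. Fineman, S.~Li, J.~Mestre, K.~Russell, and S.~W. Umboh.
Nested active-time scheduling.
In \emph{ISAAC 2022}, LIPIcs 248, pages 36:1--36:16, 2022.

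\bibitem{CGK14}
J.~Chang, H.~N. Gabow, and S.~Khuller.
A model for minimizing active processor time.
\emph{Algorithmica}, 70(3):368--405, 2014.

\bibitem{CKM17}
J.~Chang, S.~Khuller, and K.~Mukherjee.
LP rounding and combinatorial algorithms for minimizing active and busy time.
\emph{J. Sched.}, 20(6):657--680, 2017.

\bibitem{FHRV09}
M.~R. Fellows, D.~Hermelin, F.~Rosamond, and S.~Vialette.
On the parameterized complexity of multiple-interval graph problems.
\emph{Theor. Comput. Sci.}, 410(1):53--61, 2009.

\bibitem{GKO21}
R.~Ganian, F.~Klute, and S.~Ordyniak.
On structural parameterizations of the bounded-degree vertex deletion problem.
\emph{Algorithmica}, 83(1):297--336, 2021.

\bibitem{HM25}
K.~Heeger and H.~Molter.
Minimizing the number of tardy jobs with uniform processing times on parallel machines.
In \emph{STACS 2025}, LIPIcs 327, article 47, 2025.

\bibitem{HN94}
D.~S. Hochbaum and J.~Naor.
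Simple and fast algorithms for linear and integer programs with two variables per inequality.
\emph{SIAM J. Comput.}, 23(6):1179--1192, 1994.

\bibitem{IPZ01}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{J. Comput. Syst. Sci.}, 63(4):512--530, 2001.

\bibitem{KK13}
F.~Koehler and S.~Khuller.
Optimal batch schedules for parallel machines.
In \emph{WADS 2013}, pages 475--486, 2013.

\bibitem{KK18}
S.~Kumar and S.~Khuller.
Brief announcement: A greedy 2 approximation for the active time problem.
In \emph{SPAA 2018}, pages 347--349, 2018.

\bibitem{Pic76}
J.-C. Picard.
Maximal closure of a graph and applications to combinatorial problems.
\emph{Management Science}, 22(11):1268--1272, 1976.

\bibitem{SP21}
S.~Saha and M.~Purohit.
NP-completeness of the active time scheduling problem.
arXiv:2112.03255, 2021.

\bibitem{Zhou26}
M.~Zhou, Y.~Ran, L.~Zhao, X.~Tu, and Z.~Zhang.
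Partial interval multicover is NP-complete even for unit intervals.
arXiv:2610.41182, 2026.

\end{thebibliography}

\end{document}
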